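# Perpetual Collapse: How Gradient Noise Keeps SGD from Settling on a Subnetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can attract stochastic gradient descent (SGD) to invariant sets on which neurons vanish. Chen, Kunin, Yamamura and Ganguli call this *stochastic collapse* and give local conditions for it. We show that these conditions cannot be extended to a general theorem that SGD selects a subnetwork. The obstruction appears in diagonal linear networks with square loss and independent sampling, at any batch size and any small learning rate.

First, the rates at which neurons grow or collapse near the one-neuron subnetworks can form any zero-diagonal matrix, up to a positive factor. Second, on an open set of datasets with three features, SGD almost surely collapses onto each of three subnetworks in turn, forever. This holds from every initialization in the unit ball with no zero weight, and the time averages of the weights fail to converge. Third, the depth of collapse is a memory that survives the sampling noise: from a small initialization, the sequence of visited subnetworks can trace any computation.

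## 1 Introduction

Chen et al. [1] explain a simplicity bias of SGD through *invariant sets*, such as the set where a given neuron has zero weights. They give conditions under which noise makes such a set attractive. In a teacher-student model with decoupled modes they also obtain a global picture, in which each mode collapses or survives according to a threshold. This picture supports their proposal that a longer phase at a large learning rate leaves a simpler network.

How much of the global picture remains when neurons interact? One might hope that SGD always ends near one subnetwork, that a noise-corrected loss ranks the candidates, or at least that SGD has long-run statistics. We show that all three hopes fail in a standard model of collapse. We make three contributions.

1. We realize every matrix of attraction rates between one-neuron subnetworks. Under gradient flow, these rates must respect an ordering by training loss (Sec. 3).
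2. We construct an open set of datasets on which every neuron collapses and revives infinitely often, almost surely. Averaging the iterates does not restore convergence, and the outcome of a learning rate drop depends cyclically on its timing (Sec. 4).
3. We show that the order in which neurons revive can follow any program, despite persistent sampling noise (Sec. 5).

All results concern the discrete SGD iteration at a fixed learning rate over infinite time.

## 2 Related Work

**Collapse under gradient noise.** Ziyin et al. [2] showed that SGD can converge to local maxima. HaoChen et al. [3] and Pillaud-Vivien et al. [4] proved that label noise favors sparse solutions in the quadratic parametrization used here. Varre et al. [5] proved that it lowers the rank of two-layer linear networks. Recent work treats deep linear networks [6] and transient dynamics near permutation invariant sets [7]. These works explain how noise simplifies a network. Our examples limit how far such conclusions extend under mini-batch noise.

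**Cycling and non-convergence.** Chaudhari and Soatto [8] argued that the steady state of SGD carries circulating currents. Damian et al. [9, App. F.2] exhibited numerically a designed loss on which SGD cycles, and Li et al. [10] obtained noise-driven rotation in a small-step limit. Such rotation is compatible with convergent time averages. Convergence of time-averaged losses is the main hypothesis of the generalization theory of Chandramoorthy et al. [11]. To our knowledge, Theorem 4.1 is the first proof that these averages can fail to exist for bounded SGD trajectories on an open set of least-squares datasets.

Cycles with geometrically growing periods are classical in game theory and ecology [12–14], including in random environments [15]. From that literature we take the rock-paper-scissors game, the notion of an invasion rate, and the link between logarithmic coordinates and fictitious play. The new step is to produce an arbitrary game from SGD on a single loss.

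**Computation by learning dynamics.** Online gradient descent with a prescribed sample order can perform polynomial-space computations [16], and deterministic replicator dynamics is Turing complete [17]. Counter machines underlie undecidability results for constrained random walks [18] and hybrid automata [19]. We borrow from the latter the encoding of a counter $N$ as $2^{-N}$. Nondegenerate noise is known to make the long-run statistics of compact systems computable [20]. SGD noise differs in that its normal component vanishes on invariant sets.

## 3 Gradient Noise Can Produce Any Rates of Attraction

We study the diagonal linear network $f_w(x)=\sum_{i=1}^d w_i^2x_i$ with loss $\frac14(f_w(x)-y)^2$. Its dynamics are those of the two-layer network $\sum_i u_iv_ix_i$ with loss $\frac12(f-y)^2$ and balanced initialization $u=v$. Given samples $(x^s,y^s)_{s\le n}$, SGD performs

$$w_i\leftarrow w_i\Big(1-\frac\eta\beta\sum_{s\in\mathcal B}x_i^s\big(f_w(x^s)-y^s\big)\Big).\tag{1}$$

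Each batch $\mathcal B$ consists of $\beta$ fresh, independent, uniform indices. Throughout, $\beta\ge1$ and $0<\eta\le1/100$ are arbitrary and fixed.

The hyperplanes $\{w_i=0\}$ are the sign invariant sets of [1]. Their intersections include the axes, which are the one-neuron subnetworks. For our datasets, SGD on axis $j$ started from $0<|w_j|\le1$ has a unique limiting law for $w_j^2$, supported away from zero (Lemma A.1).

**Definition 3.1 (Growth rates).** The rate $\lambda_{ij}$ is the expected logarithm of the factor multiplying $w_i$ in (1), under the limiting law on axis $j$. Neuron $i$ *beats* neuron $j$ if $\lambda_{ij}>0>\lambda_{ji}$.

Stationarity gives $\lambda_{jj}=0$. The quantity $-\lambda_{ij}$ is the discrete counterpart of the rate of attractivity in [1, Theorem 4.1].

**Without noise, beating has no cycles.** For gradient flow, define the rates at the best fit on each axis. The loss is convex in $(w_1^2,\dots,w_d^2)$. If $\lambda_{ji}<0$, the best fit on axis $i$ is optimal among networks using neurons $i$ and $j$. If $\lambda_{ij}>0$, the best fit on axis $j$ is not. So the winner always has strictly smaller loss.

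With noise, no constraint remains.

**Theorem 3.1 (Arbitrary rates).** *Let $M$ be any real $d\times d$ matrix with zero diagonal, and let $c_1,\dots,c_d\in[1,2]$ be distinct. There are a dataset with entries in $(0,2.2)$ and a constant $\kappa>0$ such that*

$$\lambda_{ij}=\kappa\,c_iM_{ij}\qquad\text{for all }i,j.$$

*The dataset consists of copies of $d+2$ samples. If $M$, $c$ and $\eta$ are rational, its entries are computable real numbers.*

Rescaling the rows of $M$ removes the factors $c_i$. Along the trajectories we consider, one step changes each weight by a relative amount of at most $3.2\eta$, so the effect does not come from unstable steps.

**Where the freedom comes from.** Take $\beta=1$. A sample with residual $r$ adds $\log(1-\eta x_ir)$ to $\log|w_i|$. The derivative of this increment in $r$ is $-\eta x_i/(1-\eta x_ir)$. For $d$ features of different sizes and $d$ different residuals, these derivatives form an invertible Cauchy matrix. We can therefore solve for small perturbations of the features that give any desired response to the choice of active neuron. Two further samples, with small norm and large multiplicity, hold the network's output nearly fixed. The proof is in App. A.

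## 4 Stochastic Collapse Need Not Select a Subnetwork

**Definition 4.1 (Itinerary).** A trajectory *follows the itinerary* $j_0,j_1,\dots$ with switching times $t_1<t_2<\cdots$ if there is $c_*>0$ such that, for every $k\ge1$:

- throughout $[t_k,t_{k+1}]$, we have $|w_i(t)|\le e^{-c_*t}$ for $i\notin\{j_{k-1},j_k,j_{k+1}\}$;
- in the middle four-fifths of that interval, the same bound holds for all $i\ne j_k$, and $w_{j_k}(t)^2\ge1/5$.

**An illustrative example.** Take $d=3$, with indices modulo 3, and set

$$M_{j+1,j}=1,\qquad M_{j-1,j}=-2.\tag{2}$$

Measure the depth of a collapsed neuron by $-\log|w_i|/(\kappa c_i)$. Suppose that neuron 1 has just replaced neuron 3, and that neuron 2 lies at depth $D$. Neuron 2 needs about $D$ steps to surface. Meanwhile neuron 3 sinks to depth about $2D$, so the next stage lasts twice as long. The accumulated noise is only of order $\sqrt D$, and it becomes negligible as the stages lengthen.

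**Theorem 4.1 (Perpetual collapse).** *For some $n$, there is a nonempty open set of datasets with $n$ samples and three features for which the following holds. From every initialization with $\|w\|_2\le1$ and no zero coordinate, the trajectory is bounded and, almost surely:*

1. *it eventually follows the itinerary $1,2,3,1,2,3,\dots$, with $3/2\le t_{k+1}/t_k\le5/2$;*
2. *$\min_i|w_i(t)|$ tends to zero exponentially, but $\limsup_t w_i(t)^2\ge1/5$ for every $i$;*
3. *for every $i$, the time averages of $w_i$, of $w_i^2$, and of the loss at the test point $(\mathbf e_i,0)$ do not converge.*

*For a nonempty open set of initializations, the law of $w(t)$ does not converge either.*

SGD thus collapses exponentially onto the union of the sign invariant sets, yet it leaves each of them infinitely often. Statement 3 shows that Assumption 1 of [11] can fail robustly. By contrast, gradient flow converges on these datasets, because the loss is analytic and coercive.

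**Longer training need not simplify the network.** Chen et al. count a neuron as vanishing when its weights are below 10% of the largest in the layer. They observe that delaying a learning rate drop leaves fewer independent neurons. This cannot be a general law.

**Corollary 4.1.** *For every $d\ge4$, there is a dataset on which, from equal small nonzero weights, the number of non-vanishing neurons almost surely takes each of the values $1$ and $d-2$ at arbitrarily late times $t$. This remains true if the count is taken after lowering the learning rate at time $t$ and training for $o(t)$ further steps.*

Both results are proved in App. C, using the pathwise estimates of App. B.

## 5 How Collapsed Neurons Can Store a Computation

In [1], a more deeply collapsed mode takes longer to escape after a learning rate drop. Depth therefore records information about the past. It is unbounded even when the weights are bounded, and it suffices for arbitrary computation.

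A *two-counter machine* has finitely many states, one of them halting, and two counters with values in $\mathbb N$. It can increment a counter, decrement a positive counter, and test a counter for zero. On input $N$, the counters start at $(N,0)$. These machines simulate all Turing machines, and for one of them the set of halting inputs is undecidable [21].

Suppose that neurons are labeled by machine states and that one neuron $H$ is distinguished. A trajectory *runs input $N$* if the following hold.

- It follows an itinerary in which $j_{4r+1},\dots,j_{4r+4}$ are labeled by the machine's state after $r$ steps, for each $r$ before halting.
- If the machine halts, all weights except $w_H$ tend to zero exponentially, and eventually $w_H^2\ge1/5$.
- If the machine does not halt, $w_H$ tends to zero exponentially.

**Theorem 5.1 (Programmable collapse).** *Let $\eta$ be rational. For every two-counter machine, written in the normal form of App. D, there are a dataset with computable entries, a labeling, and a neuron $H$ such that:*

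1. *for every $g$ with no zero coordinate, SGD from $w(0)=\alpha g$ runs input $0$ with probability tending to one as $\alpha\downarrow0$;*
2. *from $N$ one can compute a rational initialization such that, from every point in a neighborhood of it, SGD runs input $N$ with probability at least $0.99$.*

These probabilities refer to the entire run, even when it is infinite. Choosing a machine with an undecidable halting set gives the following.

**Corollary 5.1.** *There is a single dataset with computable entries for which no algorithm, given a rational initialization, distinguishes $\mathbb P[w_H\to0]\ge0.99$ from $\mathbb P[w_H\to0]\le0.01$.*

In this construction all growth rates are known exactly, and $\lambda_{iH}<0$ for every $i\ne H$. Complete knowledge of the local rates therefore does not yield a procedure for predicting the outcome of training.

## 6 Conclusion

Mini-batch noise removes every constraint on which one-neuron subnetwork displaces which. As a result, SGD can be sparse at nearly all late times while having no final subnetwork and no long-run averages. A global theory of stochastic collapse needs assumptions on the data or the noise, such as the decoupling used in [1].

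**Limitations and future directions.** Our datasets depend on $\eta$ and $\beta$, have nearly collinear features, and contain very many samples. We do not claim that they are typical. Theorem 4.1 tolerates perturbations of the data, whereas Theorem 5.1 uses exactly tuned entries, and we do not know whether it holds with rational data. The construction uses higher-order terms of the discrete update, so it makes no claim about the diffusion approximation in [1]. Fully connected networks and permutation invariant sets also remain open.

## References

[1] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS 2023. arXiv:2306.04251.

[2] L. Ziyin, B. Li, J. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.

[3] J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. COLT 2021.

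[4] L. Pillaud-Vivien, J. Reygner, N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. arXiv:2206.09841.

[5] A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS 2024.

[6] G. Corlouer, A. Semler, A. Strang, A. Gietelink Oldenziel. Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366.

[7] S. N. Ramachandran, S. Sra. Percolation dynamics in optimization: Variance cascades and nested symmetry. arXiv:2609.02373.

[8] P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. arXiv:1710.11029.

[9] A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.

[10] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

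[11] N. Chandramoorthy, A. Loukas, K. Gatmiry, S. Jegelka. On the generalization of learning algorithms that do not converge. arXiv:2208.07951.

[12] L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

[13] R. May, W. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 1975.

[14] A. Gaunersdorfer, J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.*, 1995.

[15] A. Hening, D. Nguyen, S. Schreiber. A classification of the dynamics of three-dimensional stochastic ecological systems. *Ann. Appl. Probab.*, 2022.

[16] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT 2019.

[17] G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.

[18] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.*, 2002.

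[19] R. Alur et al. The algorithmic analysis of hybrid systems. *Theoret. Comput. Sci.*, 1995.

[20] M. Braverman, A. Grigo, C. Rojas. Noise vs computational intractability in dynamics. arXiv:1201.0488.

[21] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## A Datasets with Prescribed Rates

### A.1 A class of datasets

Put $p_i=c_iw_i^2$ and $m=\sum_ip_i$. We use samples of the form

$$x_i^s=a_sc_i(1+\xi_i^s),\quad y^s=a_sb_s,\qquad 0<a_s\le1,\quad|\xi_i^s|<\tfrac1{10},\quad|b_s-1|<\tfrac14.\tag{3}$$

Define

$$h_s=\eta a_s^2/\beta,\qquad\rho_s=m+\xi^s\cdot p-b_s,\qquad u_{s,i}=h_sc_i(1+\xi_i^s)\rho_s.$$

Let $h_{\mathcal B}\le\eta$ and $u_{\mathcal B,i}$ be the sums of these quantities over a batch. One step multiplies $w_i$ by $1-u_{\mathcal B,i}$.

**Lemma A.1.** *The region $\mathcal K=\{1/2\le m\le2\}$ is invariant. If $0<m<1/2$, each step multiplies $m$ by at least $1+\min_sh_s/3$ until the trajectory enters $\mathcal K$. On each axis within $\mathcal K$, the update of $\log m$ is Lipschitz with constant $1-h_{\mathcal B}/2$.*

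*Proof.* For $m\le2$ we have $|\rho_s|\le1.45$, so $|u_{\mathcal B,i}|\le3.2\eta$. Thus $m$ changes by a factor in $[0.93,1.07]$. All $\rho_s$ are negative when $m\le2/3$ and positive when $m\ge3/2$, which proves invariance. For $m<1/2$ we have $\rho_s\le-1/5$, which gives the growth bound. On axis $j$, the update of $\log m$ has derivative

$$1-\frac{2mc_j\sum_{s\in\mathcal B}h_s(1+\xi_j^s)^2}{1-u_{\mathcal B,j}}\in[0,\,1-h_{\mathcal B}/2].\qquad\square$$

Hence the Markov operator $P_j$ of $m$ on axis $j$ contracts the Wasserstein distance $W_1$ in the variable $\log m$. It has a unique stationary law $\pi_j$ on $[1/2,2]$.

Suppose two datasets have the same $a_s$, and their updates of $\log m$ differ by at most $\delta_{\mathcal B}$ on batch $\mathcal B$. Running both chains on the same batches gives

$$W_1(\pi_j,\pi_j')\le2\,\mathbb E\delta_{\mathcal B}/\mathbb Eh_{\mathcal B}.\tag{4}$$

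In particular, the rates depend continuously on the data.

### A.2 The construction

Let $1/\varepsilon$ be a large integer, $\nu=\varepsilon^{-4}$ and $h_0=\eta/\beta$. In this appendix, implied constants do not depend on $\varepsilon$.

Fix distinct rationals $b_1,\dots,b_d\in(3/4,5/4)$. The matrix

$$\Gamma_{is}=-\frac{h_0}{1-h_0c_i(1-b_s)}$$

is invertible, by Cauchy's formula

$$\det\Big[\frac1{1-\alpha_i\gamma_s}\Big]=\frac{\prod_{i<l}(\alpha_i-\alpha_l)(\gamma_i-\gamma_l)}{\prod_{i,s}(1-\alpha_i\gamma_s)}.$$

Let $G$ range over the zero-diagonal matrices with $\max_{ij}|G_{ij}-M_{ij}|\le1$. Put

$$B=\varepsilon\Gamma^{-1}G,\qquad k_i=\frac1{c_i}\sum_{s=1}^d\log\big(1-h_0c_i(1+B_{si})(1-b_s)\big),\qquad\xi^\circ_i=-\frac{5k_i}{2\nu}.$$

The dataset has $n=d+2\nu^3$ samples, of two kinds.

- **Steering samples.** For $s=1,\dots,d$, take $a_s=1$, $\xi_i^s=B_{si}$, and the chosen $b_s$.
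- **Anchors.** Take $\nu^3$ copies each of $(\xi,b)=(\xi^\circ,6/5)$ and $(-\xi^\circ,4/5)$. Their scale is $a_s=1/(\nu\sqrt{h_0})$, so that $h_s=\nu^{-2}$.

Condition (3) holds for small $\varepsilon$. Write $\langle\cdot\rangle=(n/\beta)\mathbb E_{\mathcal B}[\cdot]$, and define

$$F_i(p)=\big\langle c_i^{-1}\log(1-u_{\mathcal B,i})\big\rangle,\qquad V=(m-1)^2.$$

Let $\Delta V$ be the change of $V$ in one step.

**Lemma A.2.** *For $m\le2$,*

$$F(p)=-2\nu(m-1)\mathbf 1+\varepsilon Gp+R(p,G),\tag{5}$$

*where*

$$R=O(\varepsilon^2+|m-1|),\qquad\partial_pR=O(1),\qquad\partial_GR=O(\varepsilon^2+\varepsilon|m-1|).\tag{6}$$

*On $\mathcal K$,*

$$\langle\Delta V\rangle\le-4\nu V+O(1).\tag{7}$$

*Proof.* First replace $\log(1-u_{\mathcal B,i})$ by $\sum_{s\in\mathcal B}\log(1-u_{s,i})$. The error and its first derivatives are bounded by a constant times the sum of $h_sh_{s'}$ over pairs of distinct batch positions. By independence, their contribution to $F$ is $O((\sum_sh_s)^2/n)=O(1/\nu)$. It remains to sum $c_i^{-1}\log(1-u_{s,i})$ over the dataset.

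The steering samples contribute $k_i+\Psi_i$, where

$$\Psi_i=\frac1{c_i}\sum_{s=1}^d\log\frac{1-h_0c_i(1+B_{si})(m-b_s+(Bp)_s)}{1-h_0c_i(1+B_{si})(1-b_s)}.$$

Regard $\Psi$ as a smooth function of independent variables $m,p,B$. At $m=1$ and $B=0$ it vanishes, and its differential in $B$ is $B\mapsto\Gamma Bp$. Since $\Gamma B=\varepsilon G$, Taylor's theorem shows that $\Psi-\varepsilon Gp$ obeys (6).

For the anchors, the linear terms of the logarithms sum to

$$-2\nu\big[(m-1)+\xi_i^\circ(\xi^\circ\cdot p-\tfrac15)\big]=-2\nu(m-1)-k_i-2\nu\xi_i^\circ(\xi^\circ\cdot p).$$

The terms $k_i$ cancel. We have $\xi^\circ=O(1/\nu)$ and $\partial_G\xi^\circ=O(\varepsilon/\nu)$. So the last term above and the higher-order terms of the logarithms are $O(1/\nu)$, together with their first derivatives. This proves (5) and (6).

Finally,

$$\Delta V=-4(m-1)\sum_ip_iu_{\mathcal B,i}+O(h_{\mathcal B}^2).$$

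Here $\langle u_{\mathcal B,i}\rangle=2\nu c_i(m-1)+O(1)$ and $\langle h_{\mathcal B}^2\rangle=O(1)$. Since $\sum_ic_ip_i\ge1/2$ on $\mathcal K$, (7) follows. $\square$

### A.3 Proof of Theorem 3.1

Set $\kappa=\beta\varepsilon/n$ and

$$\Lambda_{ij}=\frac{\lambda_{ij}}{\kappa c_i}=\frac1\varepsilon\int F_i(m\mathbf e_j)\,d\pi_j(m).$$

Integrating (7) against $\pi_j$ gives $\int V\,d\pi_j=O(1/\nu)$. Hence $\int|m-1|\,d\pi_j=O(\varepsilon^2)$.

Since $\Lambda_{jj}=0$, we may subtract $F_j$ in the integral. By (5),

$$\Lambda_{ij}-G_{ij}=\frac1\varepsilon\int\big[\varepsilon(m-1)G_{ij}+R_i-R_j\big]\,d\pi_j.$$

The integrand obeys the bounds (6). Therefore $\Lambda-G=O(\varepsilon)$.

Now change $G$ by at most $\theta$ in each entry. With $\pi_j$ held fixed, the right side changes by $O(\varepsilon\theta)$. To control the change in $\pi_j$, apply (4) with $\langle\delta_{\mathcal B}\rangle=O(\varepsilon\theta)$ and $\langle h_{\mathcal B}\rangle\ge2\nu$. The law moves by $O(\varepsilon\theta/\nu)$, which changes the right side by a further $O(\theta/\nu)$.

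For small $\varepsilon$, the map $G\mapsto M+G-\Lambda(G)$ is therefore a $\frac12$-contraction of its domain into itself. Its fixed point satisfies $\Lambda=M$.

For rational parameters, $\Lambda(G)$ can be computed to any accuracy, since $P_j$ contracts at an explicit rate. Iterating the contraction then computes the fixed point, and hence the dataset. $\square$

### A.4 A drift inequality that survives perturbation

Define the *scores* and a seminorm by

$$z_i=\frac{\log|w_i|}{\kappa c_i},\qquad\|v\|=\max_iv_i-\min_iv_i.$$

The seminorm ignores multiples of $\mathbf 1$. The conditional mean increment of $z$ is $F/\varepsilon$.

Put $q=p/m$. On $\mathcal K$, (5) and (6) give

$$\|F/\varepsilon-\Lambda q\|=O(\varepsilon+|m-1|/\varepsilon)=O(\varepsilon+\varepsilon^{-3}V).$$

Bounding $V$ by (7), we obtain constants $\chi>0$ and $\delta=O(\varepsilon)$ such that

$$\|F/\varepsilon-\Lambda q\|+\chi\langle\Delta V\rangle<\delta\quad\text{on }\mathcal K.\tag{8}$$

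Keep $c_i$, $a_s$, $\varepsilon$ and $\kappa$ fixed. By compactness and (4), conditions (3) and (8) persist under all sufficiently small perturbations of the $n$ samples.

## B Following SGD from One Subnetwork to the Next

Assume (3) and (8), with $\delta<\min(\Lambda_{ij},-\Lambda_{ji})$ whenever $i$ beats $j$. This holds for the dataset of Theorem 3.1 when $\varepsilon$ is small. Constants may now depend on the dataset.

The initialization has $m\le2$ and no zero coordinate. Let $t_0$ be the entrance time into $\mathcal K$, and interpolate $z$ linearly between steps. Write $\Lambda_j$ for column $j$ of $\Lambda$. A *leader* is a neuron with maximal score. On $\mathcal K$ the maximal score is bounded, so

$$|w_l|\le C\exp\big(-\kappa(\max_iz_i-z_l)\big).\tag{9}$$

For a parameter $L\ge1$, let $E(t)=(L+t)^{2/3}$.

**Lemma B.1.** *There are constants $C_0,\mu>0$ and events $\Omega_L$ with $\mathbb P(\Omega_L)\to1$ as $L\to\infty$, uniformly in the initialization. On $\Omega_L$, the following hold for all $t_0\le s\le t$.*

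1. *$\|z(t)-z(s)\|\le C_0(t-s)$.*
2. *If, at every time $r\in[s,t]$, each $l\ne j$ is at least $E(r)$ below $j$, then*
$$\|z(t)-z(s)-(t-s)\Lambda_j\|\le C_0E(t).$$
3. *If $i$ beats $j$ and, at every time $r\in[s,t]$, each $l\ne i,j$ is at least $E(r)$ below the leader, then $z_i-z_j$ increases over $[s,t]$ by at least $\mu(t-s)-C_0E(t)$.*

*Proof.* Statement 1 holds because increments are bounded. It also lets us restrict to integer times, at a cost of $O(1)$.

Let $\phi_j(m)=F(m\mathbf e_j)/\varepsilon$ and $g_j=\sum_{k\ge0}(P_j^k\phi_j-\Lambda_j)$. By Lemma A.1, $g_j$ is Lipschitz and satisfies $g_j-P_jg_j=\phi_j-\Lambda_j$. Extend it by a constant below $m=1/2$.

Consider the martingale parts of $V$ and of the coordinates of $z$ and of each $g_j(m)$. These finitely many martingales have bounded increments. Let $\Omega_L$ be the event that each has absolute value at most $E(t)$ at every time $t$. Azuma's inequality gives

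$$\mathbb P(\Omega_L^c)\le C\sum_{t\ge1}\exp\big(-(L+t)^{1/3}/C\big)\longrightarrow0.$$

For statement 2, the next value of $m$ differs from its update on axis $j$ by $O(m-p_j)$. Hence

$$F/\varepsilon-\Lambda_j=-\mathbb E_{\mathcal B}[\Delta g_j(m)]+O(m-p_j).$$

Sum this over time. The first term telescopes up to a martingale. By (9), the errors sum to at most $C\sum_re^{-2\kappa E(r)}=O(1)$.

For statement 3, inequality (8) bounds the drift of $z_i-z_j$ from below by

$$\min(\Lambda_{ij},-\Lambda_{ji})-\delta+\chi\langle\Delta V\rangle-O(m-p_i-p_j).$$

The constant term is positive. On summation, the term in $\Delta V$ telescopes up to a martingale, and the last term contributes $O(1)$ by (9). $\square$

A vector $y$ is *at the gate $j\to i$ with margin $D$* if $i$ beats $j$, $y_i=y_j$, and $y_l\le y_j-D$ for all other $l$.

**Lemma B.2.** *For large $L$, the following hold on $\Omega_L$. Let $t\ge t_0$ and $\tau\ge0$, and let $j$ be a leader at time $t$. Put*

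$$E=E(t+\tau),\qquad D=(L+t+\tau)^{3/4},\qquad y(s)=z(t)+(s-t)\Lambda_j.$$

*(a) Suppose $y(t+\tau)$ is at the gate $j\to i$ with margin $D$. Suppose also that at time $t$ at most one other neuron is less than $D$ below $j$, and that any such neuron is $i$ or is beaten by $j$. Then there is $t'\ge t$ with*

$$t'=t+\tau+O(E),\qquad z_i(t')=z_j(t'),\qquad\sup_{t\le s\le t'}\|z(s)-y(s)\|=O(E).$$

*(b) Take $\tau=0$. Suppose $z(t)$ is at a gate $j'\to j$ with margin $D$, and $\Lambda_{lj}<0$ for all $l\ne j$. Then every $w_l$ with $l\ne j$ tends to zero exponentially.*

*Proof.* For large $L$, the margin $D$ exceeds any fixed multiple of $E$. Also $E(s)\le2E$ for $s\le t+\tau+O(E)$. Put $C_1=2C_0+3$.

*Departure.* Suppose a neuron $j'$ beaten by $j$ starts less than $D$ below it. For any time of order $E$, the remaining neurons stay $D-O(E)$ below the leader. Lemma B.1(3) then gives a time $s_1=t+O(E)$ at which $z_j-z_{j'}\ge C_1E$. If there is no such neuron, put $s_1=t$. In both cases $j$ leads at $s_1$, and every $l\ne i,j$ is at least $C_1E$ below it.

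*Linear motion.* Let $s_2\ge s_1$ be the first time another neuron is within $2E$ of $j$. By Lemma B.1(2), $z(s)$ stays within $2C_0E$ of the affine path $z(s_1)+(s-s_1)\Lambda_j$ while $s\le s_2$ and $E(s)\le2E$. This path differs from $y$ by $O(E)$. Since

$$y_j(s)-y_i(s)=\Lambda_{ij}(t+\tau-s),$$

we get $s_2\le t+\tau+C_2E$ for a constant $C_2$.

For $l\ne i,j$, the gap along the affine path is at least $C_1E$ at time $s_1$, and at least $D-O(E)$ at time $t+\tau+C_2E$. So the actual gap is at least $3E$ up to $s_2$. The neuron that approaches is therefore $i$. From $0\le z_j(s_2)-z_i(s_2)\le2E$ we get $s_2=t+\tau+O(E)$.

*Arrival.* Near $s_2$, all neurons other than $i,j$ are $D-O(E)$ below the leader. By Lemma B.1(3), $z_i$ reaches $z_j$ within a further time $O(E)$. Lemma B.1(1) bounds the displacement during departure and arrival. This proves (a).

For (b), the departure step gives a time $s_1$ at which all gaps are at least $C_1E$. Let $\mu'=\min_{l\ne j}|\Lambda_{lj}|$. As long as the gaps exceed $E(s)$, Lemma B.1(2) bounds them below by

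$$C_1E+\mu'(s-s_1)-C_0E(s).$$

For large $L$, the function $E(\cdot)$ has arbitrarily small slope, so this bound exceeds $E(s)$ for all $s\ge s_1$. The gaps thus grow linearly forever, and (9) applies. $\square$

We call the interval $[t,t']$ in (a) a *leg*. Suppose successive legs join gates whose margins are at least a fixed multiple of $L+t'$. Along a leg, each gap $z_j-z_l$ is affine up to $O(E)$ and nonnegative at both ends. It is at least the margin at one end, and at both ends unless $l$ is the previous or next leader. By (9), these leaders form an itinerary in the sense of Definition 4.1.

## C Proofs of Theorem 4.1 and Corollary 4.1

Apply App. A to the matrix (2), with $c_1<c_2<c_3$ and small $\varepsilon$. Take a neighborhood of the resulting dataset on which (3) and (8) hold and $|\Lambda_{ij}-M_{ij}|<1/10$. By Lemma A.1, every trajectory under consideration enters $\mathcal K$ and stays there.

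**A large spread starts the cycle.** Suppose $w(0)\in\mathcal K$ and $D_0=\|z(0)\|\ge L$, and work on $\Omega_L$. Let $j$ be a leader. The ray in direction $\Lambda_j$ reaches the gate $j\to j+1$ after time

$$\tau=(z_j-z_{j+1})/\Lambda_{j+1,j}\le D_0/0.9,$$

with margin $z_j-z_{j-1}+\tau|\Lambda_{j-1,j}|\ge D_0$. One of the other two neurons starts $D_0$ below $j$, so Lemma B.2(a) applies. It gives a gate at a time $t_1\le1.2D_0$, with spread $D_1=\|z(t_1)\|\ge D_0/2$.

Inductively, suppose $z(t_k)$ is at the gate $j-1\to j$, with spread $D_k\ge L/2$ and $t_k\le2.4D_k$. Lemma B.2(a) gives the next gate, with

$$t_{k+1}-t_k=\frac{D_k}{\Lambda_{j+1,j}}+O(D_k^{2/3}),\qquad D_{k+1}=\frac{|\Lambda_{j-1,j}|}{\Lambda_{j+1,j}}D_k+O(D_k^{2/3}).\tag{10}$$

For large $L$, this yields $D_{k+1}\ge1.5D_k$ and $t_{k+1}\le3.6D_k\le2.4D_{k+1}$. The induction therefore continues forever, and the trajectory follows the cyclic itinerary.

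Ratios of successive leg lengths lie asymptotically in $[1.9/1.1,\,2.1/0.9]$. The same then holds for $t_{k+1}/t_k$. Discarding finitely many legs gives the bounds in statement 1.

**A large spread is reachable from everywhere.** At any point of $\mathcal K$, one of the steering samples $s\in\{1,2\}$ has $v=m-b_s$ with $|v|\ge|b_1-b_2|/2$. A batch of $\beta$ copies of that sample changes $\kappa(z_1-z_2)$ by

$$c_1^{-1}\log(1-\eta c_1v)-c_2^{-1}\log(1-\eta c_2v)+O(\varepsilon).$$

For $v\ne0$, strict concavity makes $c^{-1}\log(1-\eta cv)$ strictly decreasing in $c$. So the change is bounded below by a positive constant when $\varepsilon$ is small. This remains true on a small enough neighborhood of the dataset.

Such a batch has probability $n^{-\beta}$. Hence the spread reaches $L$ within a bounded number of steps, with probability bounded below uniformly over the starting point.

**Probability one.** Fix $L$ large enough that $\mathbb P(\Omega_L)\ge0.9$. By the strong Markov property, the probability of eventually cycling forever is at least some $p_0>0$ from every point of $\mathcal K$ with no zero coordinate. Its conditional probability given the first $t$ steps is thus always at least $p_0$. By Lévy's zero-one law, the event has probability one. This proves statement 1.

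**The remaining statements.** On each leg, the larger of the two gaps is at least a fixed multiple of $D_k$, and hence of $t$. Together with statement 1, this gives statement 2.

If the time averages of a sequence converge, its averages over intervals $[s,s']$ with $s\to\infty$ and $s'/s\ge1.3$ converge to the same limit. The middle four-fifths of the legs are such intervals. On them, $w_i$ either tends to zero or satisfies $w_i^2\ge1/5$, and both cases recur. The sign of $w_i$ never changes, and the loss at $(\mathbf e_i,0)$ is $w_i^4/4$. This gives statement 3.

Finally, start in the interior of $\mathcal K$ with spread greater than $L$. The relative errors in (10) sum to $O(L^{-1/3})$. So on $\Omega_L$ we have $t_k=(1+O(L^{-1/3}))t_k^*$ uniformly in $k\ge2$, where the deterministic times $t_k^*$ are obtained by dropping all error terms. At the midpoint of $[t_k^*,t_{k+1}^*]$, a prescribed neuron is the only active one with probability at least $0.9$. That neuron cycles with $k$, so the law of $w(t)$ has no limit. $\square$

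**Proof of Corollary 4.1.** Replace the third feature by $d-2$ identical copies. Their weights remain equal, and the square root of the sum of their squares obeys the original update for $w_3$. In the middle of a late leg, the count is therefore $d-2$ if the third feature leads, and $1$ otherwise.

Lemma A.1 also holds at any smaller learning rate. So $o(t)$ further steps keep $m\ge1/2$ and multiply each weight by at most $e^{o(t)}$. This cannot revive a weight of size $e^{-c_*t}$. $\square$

## D Proof of Theorem 5.1

### D.1 The matrix of rates

**Normal form.** Call the counters *front* and *back*. In a non-halting state $\sigma$, the machine adds $\Delta(\sigma)\in\{-1,0,1\}$ to the front counter. It then moves to state $\sigma_0$ if the back counter is zero and to state $\sigma_+$ otherwise, and it swaps the counters. Inserting idle states puts any two-counter machine in this form, with counters that never become negative. Set $\Delta=0$ for the halting state.

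**Modes.** Machine step $r$ occupies two *phases*, numbered $2r$ and $2r+1$. We build a directed graph of *modes*, each of which records a phase number $k$ modulo 10.

- For even $k$ there is a mode $(\sigma,k)$. If $\sigma$ is non-halting, it has edges to $(\sigma,0,k+1)$ and $(\sigma,+,k+1)$.
- For odd $k$ and $o\in\{0,+\}$, the mode $(\sigma,o,k)$ has one edge, to $(\sigma_o,k+1)$.
- A start mode $A_0$, with $k=-1$, has one edge $e_0$, to $(\sigma_{\rm start},0)$.

**Registers.** Fix $K=100$ and $\omega=K^{-7}$. Let $Q_0,\dots,Q_4$ be real variables, with indices extended by $Q_{k+5}=-Q_k$. A mode $A$ with state $\sigma$ and residue $k$ has a velocity $v_A$. With $\gamma=2^{-\Delta(\sigma)}$, it is

$$(\dot Q_k,\dots,\dot Q_{k+4})=\begin{cases}(-1,\ (\gamma^{-1}-1)K,\ 0,\ 0,\ K^4),&k\text{ even},\\(-1,\ 0,\ 0,\ 0,\ \gamma K^4),&k\text{ odd}.\end{cases}$$

Each mode also has a clock $T_A$, which runs at unit speed in mode $A$ and is otherwise constant.

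For the edge $e$ from $(\sigma,k)$ to $(\sigma,0,k+1)$, define the test

$$\theta_e(Q)=K^{-1}Q_{k+3}-\tfrac74Q_{k+2}.$$

For all other edges put $\theta_e=0$.

**Neurons.** Each edge $e:A\to A'$, where $A$ has residue $k$, gives a neuron $e^-$ with mode $A$ and a neuron $e^+$ with mode $A'$. Neurons are labeled by the state of their mode. There is one further neuron $H$. Define a linear map $Z(T,Q)$ by

$$Z_{e^-}=T_A+\omega\theta_e(Q),\qquad Z_{e^+}=Z_{e^-}-\omega Q_k,\qquad Z_H=\sum_{A\text{ halting}}T_A.$$

For input $N$, the initial variables are $T_{A_0}=1/K$, all other clocks zero, and

$$(Q_0,\dots,Q_4)=\big(1,\ K(1+2^{-N}),\ K^2,\ 2K^3,\ 0\big).$$

Let $Z^{(N)}$ be the corresponding score vector, and write $S=e_0^-$. The labels of $S$ and $H$ play no role.

For $j\ne S,H$, let column $M_j$ be the velocity of $Z$ in the mode of $j$. Put

$$M_H=\mathbf e_H,\qquad M_S=Z^{(0)}-\mathbf e_S.$$

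Finally, subtract a multiple of $\mathbf 1$ from each column to make the diagonal zero. This changes no score differences, and from now on we compare score vectors modulo $\mathbf 1$.

Neuron $i$ beats $j$ exactly when $z_i-z_j$ increases along both $M_i$ and $M_j$. We need three instances.

- **$e^+$ beats $e^-$.** Their difference is $-\omega Q_k=\omega Q_{k+5}$, which increases in both modes. For $e=e_0$, its rate along $M_S$ is $1$.
- **$f^-$ beats $e^+$ when $e$ enters the mode that $f$ leaves.** Both neurons have that mode. Its clock contributes rate $1$ to their difference, and the terms in $\omega$ contribute at most $12K^{-3}$ in absolute value.
- **$H$ beats $e^+$ when $e$ enters a halting mode.** The same estimate applies along $M_{e^+}$, and $M_{lH}=-1$ for all $l\ne H$.

### D.2 The noiseless run

Let phase $k$ last until $Q_k=0$, and then follow the outgoing edge with the largest $\theta_e$. We claim that at the start of an even phase $k$, with front and back counters $N_1$ and $N_2$,

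$$(Q_k,\dots,Q_{k+4})=K^k\big(1,\ K(1+2^{-N_1}),\ K^2,\ K^3(1+2^{-N_2}),\ 0\big).\tag{11}$$

This holds initially. Given (11), the even phase lasts $K^k$ and leaves

$$Q_{k+1}=K^{k+1}(\gamma^{-1}+2^{-N_1}),\qquad Q_{k+4}=K^{k+4}.$$

The odd phase then leaves $Q_{k+5}=K^{k+5}(1+2^{-N_1-\Delta})$. This is (11) for the updated and swapped counters.

Throughout both phases, the test equals $K^{k+2}(2^{-N_2}-3/4)$. It is positive exactly when $N_2=0$, and its magnitude is at least $K^{k+2}/4$. So the modes follow the machine, and phase $k$ lasts between $K^k/2$ and $3K^k$.

**Lemma D.1.** *Suppose phase $k$ is entered along $e:A\to A'$ and left along $f$. Then $Z$ passes successively through the gates $e^-\to e^+$, $e^+\to f^-$ and $f^-\to f^+$, each with margin at least $\omega K^k/3$. If $A'$ is halting, the gates are $e^-\to e^+$ and $e^+\to H$, with the same bound.*

*Proof.* During phase $k$, all registers are at most $3K^{k+4}$ in magnitude. The terms in $\omega$ therefore contribute at most $K^{k-1}/1000$ to any score.

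At the start of the phase, $T_A\in[K^{k-1}/2,\,4K^{k-1}]$, and the other clocks sum to at most $4K^{k-2}$. So every neuron that does not belong to an edge out of $A$ is at least $K^{k-1}/3$ below $e^+$. The neurons $e^-$ and $e^+$ are tied, because $Q_{k-1}=0$. If $A$ has a second outgoing edge, its neurons are at least $\omega K^{k+1}/4$ lower. This is the first gate.

The clock of $A'$ now runs. Neuron $f^-$, or $H$ in the halting case, reaches $e^+$ after a time $s\in[K^{k-1}/3,\,5K^{k-1}]$. At that moment:

- $e^-$ is below $e^+$ by $\omega Q_{k+4}\ge\omega K^4s/2$;
- the neurons of any other edge out of $A$ are still at least $\omega K^{k+1}/4$ below $e^+$, since that test has not changed;
- $f^+$ is below $f^-$ by $\omega Q_k\ge\omega K^k/3$;
- the neurons of any other edge out of $A'$ are at least $\omega K^{k+2}/4$ below $f^-$;
- all remaining neurons are at least $K^{k-1}/3$ below $e^+$.

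This is the second gate. The third gate is the first gate of the next phase. $\square$

### D.3 The run with noise

Take a dataset from Theorem 3.1 with $\Lambda=M$, rational $c$ and small $\varepsilon$. Put

$$y_N=\mathbf e_S+Z^{(N)}-Z^{(0)}.$$

At $y_N$, neuron $S$ leads by at least $1/2$, and $y_N+M_S=Z^{(N)}$.

**Lemma D.2.** *There are $\vartheta>0$, depending only on $M$, and $L_0$, depending on the dataset, with the following property. Suppose $L\ge L_08^N$, $t_0\le L$ and*

$$\|z(t_0)-Ly_N\|\le\vartheta2^{-N}L.$$

*Then on $\Omega_L$ the trajectory runs input $N$.*

*Proof.* Below, $C$ depends only on $M$, while $C'$ may depend on the dataset. We compare the trajectory with the noiseless run scaled by $L$.

Lemma B.2(a) gives a first leg, ending at the gate $S\to e_0^+$. At that moment set $(T,Q)$ to $L$ times their initial values. On each later leg, evolve $(T,Q)$ in the mode of that leg's leader for the actual duration of the leg. Put $\zeta=z-Z(T,Q)$.

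Suppose the trajectory has passed the prescribed gates so far, with time at most $CLK^k$ in phase $k$. Each leg in that phase changes $\zeta$ by at most $C'(LK^k)^{2/3}$. Summing, we find that during machine step $r$,

$$\|\zeta\|\le\zeta_r:=C\vartheta2^{-N}L+C'(LK^{2r})^{2/3}.\tag{12}$$

At the end of phase $k$ we have $z_{f^+}=z_{f^-}$, so $|Q_k|\le\|\zeta\|/\omega$. The duration of the phase thus differs from its initial value of $Q_k$ by at most $\|\zeta\|/\omega$.

At the start of step $r$, write $\bar Q_l=Q_{2r+l}/(LK^{2r+l})$ and

$$(U,X,U',X')=(\bar Q_0,\ \bar Q_1-\bar Q_0,\ \bar Q_2,\ \bar Q_3-\bar Q_2).$$

The fifth register is at most $\zeta_r/\omega$ in magnitude. By the definition of the velocities, one machine step acts as

$$(U,X,U',X')\mapsto(U',X',U,2^{-\Delta}X),$$

up to an additive error of at most $C\zeta_r/(LK^{2r})$.

Along the machine's run, any product of these linear maps starting at step $r$ has $\ell^\infty$ operator norm at most $2^{N+r}$. Indeed, each counter is at most $N+r$ at that step and never becomes negative. The deviation of $(U,X,U',X')$ from its noiseless value is therefore at most

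$$C\sum_{r\ge0}2^{N+r}\frac{\zeta_r}{LK^{2r}}\le C\vartheta+C'2^NL^{-1/3}=:\epsilon_*.$$

It follows that the duration of phase $k$ deviates from its noiseless value by at most $C\epsilon_*LK^k$. The same bound holds for the clocks, registers and scores at the ends of that phase. Choose $\vartheta$ small and then $L_0$ large, so that $\epsilon_*$ is as small as we need.

We now check that the next phase also proceeds as prescribed. The point where a ray in direction $M_j$ meets $\{z_i=z_j\}$ depends linearly on its starting point. By Lemma D.1, the ray from the actual gate therefore reaches the next prescribed gate with margin at least $\omega LK^k/4$. This exceeds $(CLK^k)^{3/4}$, so Lemma B.2(a) applies. Applying it again gives the second leg of the phase and preserves the bound on time. This closes the induction.

If the machine halts, the same argument reaches the gate into $H$, and Lemma B.2(b) applies. Otherwise $H$ never appears in the itinerary, so $|w_H(t)|\le e^{-c_*t}$ for all large $t$. $\square$

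### D.4 The initializations

Choose $c_S=2$, and choose the other $c_i$ to be distinct rationals in $[1,1+\vartheta/8]$. This is legitimate because $\vartheta$ depends only on $M$.

**Small initialization.** For $w(0)=\alpha g$, set $L=\log(1/\alpha)/(2\kappa)$. Then $z_i(0)=-2L/c_i+O(1)$, so

$$\|z(0)-L\mathbf e_S\|\le\vartheta L/4+O(1).$$

By Lemma A.1, for small $\alpha$ the entrance time satisfies

$$t_0\le9\nu^2\log(1/\alpha)\le9\beta\varepsilon L/\nu.$$

By (5), the drift of $z$ has seminorm $O(1/\varepsilon)$, with a constant independent of $\varepsilon$. On $\Omega_L$ we thus have

$$\|z(t_0)-z(0)\|\le O(L/\nu)+2E(t_0).$$

Take $\varepsilon$ small enough that $t_0\le L$ and the first term is at most $\vartheta L/4$. Since $y_0=\mathbf e_S$, Lemma D.2 applies for all small $\alpha$. As $\mathbb P(\Omega_L)\to1$, statement 1 follows.

**General input.** Fix an integer $L_0$ that satisfies Lemma D.2, has $\vartheta L_0\ge1$, and gives $\mathbb P(\Omega_L)\ge0.99$ for all $L\ge L_0$. Given $N$, put $L=L_08^N$.

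Adding multiples of $\mathbf 1$ to $z$ varies $m$ continuously over $(0,\infty)$. Hence the set

$$\{w\in(0,\infty)^d:\ 1/2<m<2,\ \|z-Ly_N\|<1\}$$

is nonempty and open. It is defined by strict inequalities between computable functions, so a search finds a rational point in it. Lemma D.2 applies to every point of this set, with $t_0=0$. This proves statement 2. $\square$
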